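\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
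\newcommand{\hd}{\widehat{d}}
\newcommand{\hu}{\widehat{\mathbf{u}}}
\newcommand{\hv}{\widehat{\mathbf{v}}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\tv}{\widetilde{\mathbf{v}}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\hD}{\widehat{\bm{\Delta}}}
\newcommand{\esrc}{\varepsilon_{\mathrm{source}}}
\allowdisplaybreaks

\title{A Short Proof of the Error Bound for Spectral Transfer\\ in Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
The SMART estimator of Zhao, Kolar and Lv fits a low-rank multi-task regression while shrinking its singular vectors in the singular bases of a source model. Its main guarantee is a non-asymptotic Frobenius error bound, whose proof handles nonconvexity by confining the estimator to a small ball around the truth. We give a short and elementary proof that needs no such ball. It rests on two global inequalities. The first is a Hoffman--Wielandt computation, which controls the singular vectors of both the target and the source. The second bounds the noise on all rank-one matrices at once and follows from a union bound by random rounding. We keep the estimator, the tuning parameters and the probability level of the original theorem, and we remove both of its conditions on the Frobenius error of the initializer. We also give a short proof of the accompanying minimax lower bound that uses no covering numbers.
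\end{abstract}

\section{Introduction}

A regression with many responses and few observations is hard to fit, even when its coefficient matrix has low rank. A model fitted in a related study can help if the two studies share latent directions. \citet{zkl} turned this idea into an estimator, SMART, which places $\ell_1$-penalties on the coordinates of the target singular vectors in the singular bases of the source. Their main theorem bounds the Frobenius error by a parametric term plus a term due to noise in the source.

Two difficulties account for most of the length of its proof. First, the penalty depends on individual singular vectors, so these must be matched, with consistent signs, to their population versions. The original argument uses a sign-consistency lemma, a perturbation lemma imported from \citet{sofar}, and a separate two-case analysis of the source, with repeated appeals to the Davis--Kahan theorem. Second, the noise is tested against the estimated right singular vectors, which depend on that noise. The dependence is controlled through three concentration events and a Bernstein bound. Both parts of the argument require an accurate initializer.

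We remove each difficulty with an inequality that holds everywhere. For the first, we stack each left singular vector on its right partner and expand a squared Frobenius distance. This matches the signs automatically, and the same lemma then serves for the source. For the second, we bound the noise on every rank-one matrix by a mixture of $\ell_1$- and $\ell_2$-norms that has the same shape as the penalty. The resulting event involves neither the estimator nor the truth. What remains is the usual Lasso calculation, carried out one rank-one layer at a time.

The proof of the upper bound quotes only the scalar Gaussian tail bound and the singular value inequalities of Weyl and Mirsky, all of which the original proof also uses. It gives the full theorem under fewer hypotheses.

\subsection{Related works}

\textbf{Matrix perturbation.} Our Lemma~\ref{lem:perturb} is the doubly stochastic computation of \citet{hw}, applied to stacked singular vectors, with the off-diagonal terms retained. The device of replacing perturbed singular values by population ones, so that only population gaps matter, is as in \citet{yws}.

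\noindent\textbf{Random bilinear forms.} Our Lemma~\ref{lem:noise} is an inequality of the type due to \citet{chevet}. \citet[Theorem~2]{dt} proved a very similar bound for Gaussian designs, which they call the incoherence property, by Gaussian comparison and peeling. We derive the version needed here by randomized rounding \citep{rt}. Rounding was used to construct nets by \citet{kl} and \citet{livshyts}, and \citet{oliveira} used the related empirical method of Maurey to pass from sparse vectors to all vectors. None of these techniques is new. Our contribution is to show that they can replace the local analysis of SMART.

\noindent\textbf{Transfer learning.} \citet{lk} and \citet{mgmd} have since analyzed other transfer estimators, for row-sparse regression and for singular subspaces, respectively. The closest work remains \citet{zkl}, which adapts the two-stage analysis of \citet{sofar} and contains the only earlier proofs of the two theorems that we know. The model, the estimator and the error rates below are theirs. Like them, we start from the basic inequality of Lasso theory \citep{brt} and finish with the restricted eigenvalue condition. Our lower bound follows theirs in varying one singular vector, and combines this with a standard prior having independent blocks.

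\subsection{Organization and notation}

\textbf{Organization.} Sections~\ref{sec:setup} and~\ref{sec:estimator} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\noindent\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, with $[0]=\varnothing$, and $\#I$ for the size of a set $I$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_\F$, its number of nonzero entries is $|\cdot|_0$, and $\|\mathbf{A}\|_{1,2}^2=\sum_j\|\mathbf{A}_{:j}\|_1^2$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $t_+=t\vee0$. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on the quantities that \citet{zkl} treat as universal. These are $\rho_1,\rho_2,\nu,\tau,d^{(0)}_{\min}$ below and the constants in the hypotheses of the theorems.

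\section{Model setting and problem setup}
\label{sec:setup}

We observe
\begin{equation}
\label{eq:model}
\bY=\bX\bC^*+\bE,
\end{equation}
with a fixed design $\bX\in\R^{n\times p}$ and noise $\bE\in\R^{n\times q}$. The target and the clean source are $p\times q$ matrices of ranks $1\le r\le r_0$, with singular value decompositions
\[
\bC^*=\bU^*\bD^*\bV^{*\top}=\sum_{j=1}^r d_j^*\bu_j^*\bv_j^{*\top},
\qquad
\bC^{(0)}=\bU^{(0)}\bD^{(0)}\bV^{(0)\top}=\sum_{i=1}^{r_0}d_i^{(0)}\bu_i^{(0)}\bv_i^{(0)\top}.
\]
Singular values are always listed in nonincreasing order.

\begin{assump}[Spectral containment]
\label{as:contain}
There are $\bP_u,\bP_v\in\R^{r_0\times r}$ with $\bU^*=\bU^{(0)}\bP_u$ and $\bV^*=\bV^{(0)}\bP_v$.
\end{assump}

The source is known only through an approximation $\widetilde\bC^{(0)}$, with error $\varepsilon^{(0)}=\|\widetilde\bC^{(0)}-\bC^{(0)}\|_2$. As in the original proof, we regard $\widetilde\bC^{(0)}$ as fixed; if it is random and independent of $\bE$, we condition on it. Let $\widetilde d_i$ be its singular values, set to zero beyond its rank. Let $\tu_1,\dots,\tu_p$ and $\tv_1,\dots,\tv_q$ be its singular vectors, completed in any fixed way to orthonormal bases.

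\section{SMART estimator}
\label{sec:estimator}

Fix truncation levels $0\le r_u\le p$ and $0\le r_v\le q$. A candidate is a sum $\bC=\sum_{j=1}^r d_j\bu_j\bv_j^\top$ with $d_j\ge0$ and with orthonormal systems $(\bu_j)$ and $(\bv_j)$. Its SMART objective, written out in coordinates, is
\begin{equation}
\label{eq:objective}
\frac1{2n}\|\bY-\bX\bC\|_\F^2
+\sum_{j=1}^r d_j\Bigl\{\lambda_u\sum_{i>r_u}|\langle\tu_i,\bu_j\rangle|+\lambda_v\sum_{i>r_v}|\langle\tv_i,\bv_j\rangle|\Bigr\}.
\end{equation}

\noindent\textbf{Stage 1: Initialization.} We are given a matrix $\widehat\bC^{\mathrm{init}}$ such that
\begin{equation}
\label{eq:init}
\|\widehat\bC^{\mathrm{init}}-\bC^*\|_\F\le R_{2,n},\qquad
\|\widehat\bC^{\mathrm{init}}-\bC^*\|_{1,2}\le R_{1,n}.
\end{equation}

\noindent\textbf{Stage 2: Refined estimation.} The estimator $\widehat\bC=\sum_j\hd_j\hu_j\hv_j^\top$ is any global minimizer of \eqref{eq:objective} among candidates with
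\begin{equation}
\label{eq:local}
\|\bC-\widehat\bC^{\mathrm{init}}\|_\F\le 2R_{2,n},\qquad
\|\bC-\widehat\bC^{\mathrm{init}}\|_{1,2}\le 2R_{1,n}.
\end{equation}
Its error is denoted by $\hD=\widehat\bC-\bC^*$.

\section{Theoretical properties}
\label{sec:theory}

Let $s_u=s_u(r_u)$ count the nonzero entries of $\bP_u$ in rows $i>r_u$, and let $r_u^*\ge1$ be the index of the last nonzero row of $\bP_u$. Define $s_v$ and $r_v^*$ likewise. The effective dimension and the logarithmic factor are
\[
K=r(r_u+r_v+1)+s_u+s_v,\qquad L=\log\bigl(12r(p\vee q)/\delta\bigr).
\]
The source error of \citet{zkl} is $\esrc=N_1^{1/2}\omega^{1/2}+N_2^{1/2}\omega^{1/4}$, where
\begin{align*}
\omega&=\varepsilon^{(0)}\bigl(2d_1^{(0)}+\varepsilon^{(0)}\bigr),\\
N_1&=r\bigl\{(r_u^*-r_u)_++(r_v^*-r_v)_+\bigr\}-s_u-s_v,\\
N_2&=r\Bigl\{(r_u^*)^{1/4}\sqrt{p-(r_u\vee r_u^*)}+(r_v^*)^{1/4}\sqrt{q-(r_v\vee r_v^*)}\Bigr\}.
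\end{align*}

\subsection{Technical conditions}

Each condition below is among the hypotheses of \citet[Theorem~1]{zkl}.

\begin{assump}[Restricted eigenvalue]
\label{as:re}
For constants $\rho_1\ge0$ and $\rho_2>0$, every $\bm\beta\in\R^p$ satisfies
\[
\frac1{2n}\|\bX\bm\beta\|_2^2\ge\frac{\rho_2}2\|\bm\beta\|_2^2-\rho_1\frac{\log p}n\|\bm\beta\|_1^2 .
\]
\end{assump}

\begin{assump}[Constrained singular values]
\label{as:sv}
For constants $\nu,d_{\min}^{(0)}>0$, we have $\|\bX\|_2^2\le\nu n$ and $d^{(0)}_{r_0}\ge d^{(0)}_{\min}$.
\end{assump}

Call a list $d_1>\dots>d_k>0$ \emph{$\tau$-separated} if $d_{j-1}^2-d_j^2\ge\tau d_{j-1}^2$ for $2\le j\le k$.

\begin{assump}[Spectral gap]
\label{as:gap}
For a constant $\tau\in(0,1)$, both $(d_j^*)_{j\le r}$ and $(d_i^{(0)})_{i\le r_0}$ are $\tau$-separated.
\end{assump}

\begin{assump}[Gaussian noise]
\label{as:noise}
The rows of $\bE$ are independent $\mathcal N(0,\bm\Sigma)$ vectors, with $\|\bm\Sigma\|_2\le\alpha_{\max}$.
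\end{assump}

\subsection{Upper bound analysis of SMART}

\begin{theorem}[Error upper bound for SMART]
\label{thm:upper}
Let Assumptions~\ref{as:contain}--\ref{as:noise} and \eqref{eq:init} hold. Fix $\delta\in(0,1)$ and take
\[
\lambda_u=8\sqrt2\,\sqrt{\frac{\nu\alpha_{\max}\log(12pr/\delta)}n},\qquad
\lambda_v=2\sqrt2\,\sqrt{\frac{\nu\alpha_{\max}\log(6qr/\delta)}n}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\|\hD\|_\F\lesssim\sqrt{\frac{\alpha_{\max}KL}n}
+\alpha_{\max}^{1/4}(d_1^*)^{1/2}\,\esrc\Bigl(\frac Ln\Bigr)^{1/4}
+R_{1,n}\sqrt{\frac{\log p}n}.
\end{equation}
In particular, let $\eta_r=1+\tau^{-1}\{\sum_{j\le r}(d_1^*/d_j^*)^2\}^{1/2}$. If $R_{1,n}^2\lesssim\alpha_{\max}\eta_r^2KL/\log p$, then on the same event
\begin{equation}
\label{eq:original}
\|\hD\|_\F\lesssim\sqrt{\alpha_{\max}}\,\eta_r\sqrt{\frac{KL}n}
+\alpha_{\max}^{1/4}(d_1^*)^{1/2}\,\esrc\Bigl(\frac Ln\Bigr)^{1/4}.
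\end{equation}
\end{theorem}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. Inequality \eqref{eq:original} is exactly the conclusion of \citet[Theorem~1]{zkl}, and the condition on $R_{1,n}$ is theirs. Their theorem also assumes
\[
R_{2,n}\le\frac{\tau}{18\sqrt5}\,\frac{d_r^*}{\sqrt r}\Bigl(\frac{d_r^*}{d_1^*}\Bigr)^{3/2},
\]
a second bound on $R_{2,n}$ involving $\operatorname{tr}(\bm\Sigma)$, a lower bound on $d_r^*$, and a qualitative sparse alignment condition. We use none of these, and $R_{2,n}=\infty$ is allowed. The factor $\eta_r$, which is at least $(1-\tau)^{-(r-1)/2}$ under Assumption~\ref{as:gap}, does not appear in \eqref{eq:main}. It enters \eqref{eq:original} only through the condition on $R_{1,n}$.

\subsection{Minimax lower bound}

We now turn to the companion result, in which $\bC^{(0)}$ is known and $\bm\Sigma=\sigma^2\mathbf I_q$. Fix $\underline c>0$, $\gamma>1$ and integer sparsity levels $s_u^*,s_v^*$. These count entries of $r_0\times r$ matrices, so $s_u^*,s_v^*\le rr_0$, as in \citet{zkl}. Let $\mathcal C$ be the class, assumed nonempty, of matrices $\bU^{(0)}\bP_u\bD\bP_v^\top\bV^{(0)\top}$ in which $\bP_u$ and $\bP_v$ have $r$ orthonormal columns, $|\bP_u|_0\le s_u^*$, $|\bP_v|_0\le s_v^*$, and $\bD$ is diagonal with $\tau$-separated entries in $[\underline c,\gamma\underline c]$. Put $t_u=s_u^*\wedge\lfloor r_0/2\rfloor$ and $t_v=s_v^*\wedge\lfloor r_0/2\rfloor$.

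\begin{theorem}[Minimax lower bound]
\label{thm:lower}
Suppose that $\|\bX\|_2^2\le\nu n$, $s_u^*\wedge s_v^*\ge r(r+1)$ and $r_0\ge4r+1$. Suppose also that, for a constant $c>0$,
\begin{equation}
\label{eq:n-lower}
n\ge\frac{c\sigma^2}{8\underline c^2\nu}\,(t-r)\log\frac{r_0-r}{t-r}\qquad\text{for }t\in\{t_u,t_v\}.
\end{equation}
Then
\[
\inf_{\widehat\bC}\sup_{\bC\in\mathcal C}\Ex_{\bC}\|\widehat\bC-\bC\|_\F^2
\gtrsim\frac{\sigma^2}n\Bigl\{\frac{s_u^*+s_v^*}{\gamma^2}+t_u\log\frac{0.75r_0}{t_u}+t_v\log\frac{0.75r_0}{t_v}\Bigr\}.
\]
\end{theorem}

This is \citet[Theorem~2]{zkl} with two of its hypotheses omitted. The proof is in Appendix~\ref{app:lower}.

\begin{remark}
The original proof obtains the first term from covering numbers of the Stiefel manifold. We show instead that this term is at most a constant multiple of the other two. That constant depends on $\tau$. The statement permits this because $\tau$ is universal, although the covering argument does not incur the dependence.
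\end{remark}

\section{Discussions}
\label{sec:discussion}

The nonconvexity of SMART does not by itself call for localization. In our proof, the constraints \eqref{eq:local} serve only to bound the $\ell_1$-term in Assumption~\ref{as:re}. If that assumption holds with $\rho_1=0$, the proof therefore applies to every unconstrained global minimizer of \eqref{eq:objective}, and the last term of \eqref{eq:main} disappears. Like the original theorem, the result concerns global minimizers and gives no guarantee for the iterates of a particular algorithm.

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{brt}
P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Chevet(1978)]{chevet}
S.~Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. Application aux produits d'espaces de Wiener abstraits. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, Exp.~19, \'Ecole Polytechnique, 1978.

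\bibitem[Dalalyan and Thompson(2019)]{dt}
A.~S. Dalalyan and P.~Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. arXiv:1904.06288, 2019.

\bibitem[Hoffman and Wielandt(1953)]{hw}
A.~J. Hoffman and H.~W. Wielandt. The variation of the spectrum of a normal matrix. \emph{Duke Mathematical Journal}, 20:37--39, 1953.

\bibitem[Klartag and Livshyts(2018)]{kl}
B.~Klartag and G.~V. Livshyts. The lower bound for Koldobsky's slicing inequality via random rounding. arXiv:1810.06189, 2018.

\bibitem[Lim and Kolar(2026)]{lk}
S.~Lim and M.~Kolar. Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879, 2026.

\bibitem[Livshyts(2018)]{livshyts}
G.~V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. arXiv:1811.07038, 2018.

\bibitem[Ma et al.(2026)]{mgmd}
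Z.~Ma, C.~Gao, R.~Ma and R.~Duan. Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296, 2026.

\bibitem[Mirsky(1960)]{mirsky}
L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11:50--59, 1960.

\bibitem[Oliveira(2016)]{oliveira}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016. See also arXiv:1312.2903.

\bibitem[Raghavan and Thompson(1987)]{rt}
P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7:365--374, 1987.

\bibitem[Uematsu et al.(2019)]{sofar}
Y.~Uematsu, Y.~Fan, K.~Chen, J.~Lv and W.~Lin. SOFAR: large-scale association network learning. \emph{IEEE Transactions on Information Theory}, 65:4924--4939, 2019.

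\bibitem[Wainwright(2019)]{wainwright}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Yu et al.(2015)]{yws}
Y.~Yu, T.~Wang and R.~J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102:315--323, 2015.

\bibitem[Zhao et al.(2026)]{zkl}
B.~Zhao, M.~Kolar and J.~Lv. SMART: a spectral transfer approach to multi-task learning. arXiv:2604.20161, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

For $I\subseteq[p]$, $J\subseteq[q]$, $\ba\in\R^p$ and $\bb\in\R^q$, define the seminorms
\[
|\ba|_I=\sum_{i\in I}|\langle\tu_i,\ba\rangle|,\qquad |\bb|_J=\sum_{i\in J}|\langle\tv_i,\bb\rangle| .
\]
By the Cauchy--Schwarz inequality, $|\ba|_I\le\sqrt{\#I}\,\|\ba\|_2$ and $|\bb|_J\le\sqrt{\#J}\,\|\bb\|_2$. For $j\in[r]$, collect the coordinates that are unpenalized or that the $j$th layer uses in the clean source bases:
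\[
I_j=[r_u]\cup\{i:(\bP_u)_{ij}\ne0\},\qquad J_j=[r_v]\cup\{i:(\bP_v)_{ij}\ne0\}.
\]
Thus $\sum_j\#I_j=rr_u+s_u$ and $\sum_j\#J_j=rr_v+s_v$.

\subsection{Some technical lemmas}

We use the inequalities of Weyl and Mirsky \citep{mirsky}. For matrices of equal size with ordered singular values $\sigma_i(\cdot)$, these state, respectively, that
\[
\max_i|\sigma_i(\bC)-\sigma_i(\bC')|\le\|\bC-\bC'\|_2,\qquad
\sum_i\{\sigma_i(\bC)-\sigma_i(\bC')\}^2\le\|\bC-\bC'\|_\F^2 .
\]
We also note that a $\tau$-separated list $d_1>\dots>d_k$ satisfies
\begin{equation}
\label{eq:sep}
|d_i-d_j|\ge\tau d_i/2\quad(i\ne j),\qquad\qquad \tau kd_k^2\le d_1^2 .
\end{equation}
The first bound holds because $d_i-d_j\ge(d_i^2-d_{i+1}^2)/(2d_i)\ge\tau d_i/2\ge\tau d_j/2$ for $i<j$. The second, observed in a remark of \citet{zkl}, follows by summing $d_j^2-d_{j+1}^2\ge\tau d_k^2$ over $j\le k$, with $d_{k+1}=0$.

The first lemma matches two singular value decompositions, however far apart they are.

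\begin{lemma}[Global perturbation bound]
\label{lem:perturb}
Let $\bC=\sum_{j\le k}d_j\bu_j\bv_j^\top$ and $\bC'=\sum_{j\le k}d_j'\bu_j'\bv_j'^{\top}$ be singular value decompositions, where $(d_j)$ is $\tau$-separated and $d_1'\ge\dots\ge d_k'\ge0$. After some pairs $(\bu_j',\bv_j')$ are replaced by their negatives, the numbers
\[
e_j=|d_j'-d_j|+d_j\|\bu_j'-\bu_j\|_2+d_j\|\bv_j'-\bv_j\|_2
\]
satisfy $(\sum_je_j^2)^{1/2}\le13\tau^{-1}\|\bC'-\bC\|_\F$.
\end{lemma}

\begin{proof}
The stacked vectors $\bw_j=(\bu_j,\bv_j)/\sqrt2$ are orthonormal in $\R^{p+q}$, and so are $\bw_j'=(\bu_j',\bv_j')/\sqrt2$. Choose the signs so that $\langle\bw_j,\bw_j'\rangle\ge0$, and put $m_{ij}=\langle\bw_i,\bw_j'\rangle^2$. By Bessel's inequality, every row and column of $(m_{ij})$ has sum at most one. Since $(x+y)^2/4\ge xy$, we also have $m_{ij}\ge\langle\bu_i,\bu_j'\rangle\langle\bv_i,\bv_j'\rangle$. Hence the matrix $\bC''=\sum_jd_j\bu_j'\bv_j'^{\top}$ satisfies
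\begin{align*}
\|\bC''-\bC\|_\F^2
&\ge2\sum_id_i^2-2\sum_{i,j}m_{ij}d_id_j\\
&\ge\sum_i\Bigl\{d_i^2\Bigl(1-\sum_jm_{ij}\Bigr)+\sum_jm_{ij}(d_i-d_j)^2\Bigr\}
\ \ge\ \frac{\tau^2}4\sum_id_i^2(1-m_{ii}).
\end{align*}
The second step uses the column sums, and the third uses the row sums and \eqref{eq:sep}. By the choice of signs,
\[
1-m_{ii}\ge1-\langle\bw_i,\bw_i'\rangle=\tfrac14\bigl(\|\bu_i'-\bu_i\|_2^2+\|\bv_i'-\bv_i\|_2^2\bigr).
\]
Mirsky's inequality gives $\|\bC''-\bC'\|_\F^2=\sum_j(d_j'-d_j)^2\le\|\bC'-\bC\|_\F^2$, so $\|\bC''-\bC\|_\F\le2\|\bC'-\bC\|_\F$. Therefore
\[
\sum_id_i^2\bigl(\|\bu_i'-\bu_i\|_2^2+\|\bv_i'-\bv_i\|_2^2\bigr)\le64\tau^{-2}\|\bC'-\bC\|_\F^2 .
\]
The triangle inequality in $\R^k$ gives the claim with constant $1+8\sqrt2/\tau\le13/\tau$.
\end{proof}

Applied to the source, this lemma bounds the mass of the target outside the sets $I_j$ and $J_j$.

\begin{lemma}[Approximation error]
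\label{lem:source}
Under Assumptions~\ref{as:contain}, \ref{as:sv} and~\ref{as:gap},
\[
\xi:=\sum_{j=1}^rd_j^*\bigl(|\bu_j^*|_{I_j^c}+|\bv_j^*|_{J_j^c}\bigr)\lesssim d_1^*\,\esrc^2 .
\]
\end{lemma}

\begin{proof}
Let $\bC'=\sum_{i\le r_0}\widetilde d_i\tu_i\tv_i^\top$. Weyl's inequality gives $\widetilde d_{r_0+1}\le\varepsilon^{(0)}$. So $\bC'-\bC^{(0)}$ has spectral norm at most $2\varepsilon^{(0)}$, and its rank is at most $2r_0$. Since $\sqrt{r_0}\lesssim d_1^{(0)}$ by \eqref{eq:sep} and Assumption~\ref{as:sv}, we get $\|\bC'-\bC^{(0)}\|_\F\le\sqrt{8r_0}\,\varepsilon^{(0)}\lesssim\omega$. Lemma~\ref{lem:perturb} and Assumption~\ref{as:sv} then yield
\[
\sum_{i\le r_0}\|\tu_i-\bu_i^{(0)}\|_2^2\lesssim\omega^2
\]
after sign changes, which do not affect the seminorms.

The $j$th column of $\bP_u$ is a unit vector supported in $I_j$. By Cauchy--Schwarz, $\bu_j^*=\sum_i(\bP_u)_{ij}\bu_i^{(0)}$ is therefore at distance $\lesssim\omega$ from $\sum_i(\bP_u)_{ij}\tu_i$, on which $|\cdot|_{I_j^c}$ vanishes. Also $\|\bu_j^*\|_2=1$. With $k=r_u\vee r_u^*$, it follows that
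\[
|\bu_j^*|_{I_j^c}\lesssim(1\wedge\omega)\sqrt{p-\#I_j}\le\omega\,(k-\#I_j)+\sqrt{\omega\,(p-k)} .
\]
The last step holds because $1\wedge\omega\le\omega\wedge\sqrt\omega$ and because $k-\#I_j$ is a nonnegative integer, as $I_j\subseteq[k]$. Now $\sum_j(k-\#I_j)=r(r_u^*-r_u)_+-s_u$. Summing over $j$ and arguing likewise for $\bv_j^*$ gives $\xi\lesssim d_1^*(N_1\omega+N_2\sqrt\omega)\le d_1^*\esrc^2$.
\end{proof}

The last lemma supplies the only random event in the proof.

\begin{lemma}[High-probability event]
\label{lem:noise}
Let $\bH$ be a random $p\times q$ matrix such that, for all fixed $\bx$ and $\by$, the variable $\bx^\top\bH\by$ is centered Gaussian with variance at most $\sigma_n^2\|\bx\|_2^2\|\by\|_2^2$. For $\delta\in(0,1)$, put $\ell_p=\log(4p/\delta)$ and $\ell_q=\log(4q/\delta)$. With probability at least $1-\delta$,
\[
\ba^\top\bH\bb\le\sigma_n\sqrt{8\ell_p}\,\|\ba\|_1\|\bb\|_2+\sigma_n\sqrt{8\ell_q}\,\|\ba\|_2\|\bb\|_1
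\qquad\text{for all }\ba\in\R^p,\ \bb\in\R^q .
\]
\end{lemma}

\begin{proof}
For nonzero $\bx\in\mathbb Z^p$ and $\by\in\mathbb Z^q$, the Gaussian tail bound shows that
\begin{equation}
\label{eq:lattice}
\bx^\top\bH\by\le\sigma_n\|\bx\|_2\|\by\|_2\sqrt{2\ell_p\|\bx\|_1+2\ell_q\|\by\|_1}
\end{equation}
fails with probability at most $\exp(-\ell_p\|\bx\|_1-\ell_q\|\by\|_1)$. A vector in $\mathbb Z^p$ of $\ell_1$-norm $k$ is a sum of $k$ signed coordinate vectors, so there are at most $(2p)^k$ of them. The failure probabilities thus sum to at most $\{\sum_{k\ge1}(\delta/2)^k\}^2\le\delta$. Fix an $\bH$ for which \eqref{eq:lattice} holds for all integer vectors; it is trivial when one of them is zero.

The claim is positively homogeneous in each of $\ba$ and $\bb$, so we may rescale them to have $\|\ba\|_1=\|\ba\|_2^2$ and $\|\bb\|_1=\|\bb\|_2^2$. Round each coordinate $a_i$ at random to $x_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$, with mean $a_i$. Independently, round $\bb$ to $\by$ in the same way. Then $\Ex|x_i|=|a_i|$ and $\operatorname{Var}(x_i)=f_i(1-f_i)\le|a_i|$, where $f_i$ is the fractional part of $|a_i|$. Hence $\Ex\|\bx\|_1=\|\ba\|_2^2$ and $\Ex\|\bx\|_2^2\le2\|\ba\|_2^2$, and similarly for $\by$. Averaging \eqref{eq:lattice} over the rounding and applying Cauchy--Schwarz, we obtain
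\begin{align*}
\ba^\top\bH\bb
&\le\sigma_n\bigl(\Ex\|\bx\|_2^2\,\Ex\|\by\|_2^2\bigr)^{1/2}\bigl(2\ell_p\Ex\|\bx\|_1+2\ell_q\Ex\|\by\|_1\bigr)^{1/2}\\
&\le2\sigma_n\|\ba\|_2\|\bb\|_2\bigl(\sqrt{2\ell_p}\,\|\ba\|_2+\sqrt{2\ell_q}\,\|\bb\|_2\bigr).
\end{align*}
Under our normalization, this is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bG=\bX^\top\bE/n$. For fixed $\ba$ and $\bb$, the variable $\ba^\top\bG\bb$ is centered Gaussian with variance $n^{-2}\|\bX\ba\|_2^2\,\bb^\top\bm\Sigma\bb$. Lemma~\ref{lem:noise} therefore applies to $\bH=(\tu_i^\top\bG\tv_l)_{i,l}$ with $\sigma_n^2=\nu\alpha_{\max}/n$, and we work on its event. The tuning parameters satisfy $\sigma_n\sqrt{8\ell_p}\le\lambda_u/4$ and $\sigma_n\sqrt{8\ell_q}\le\lambda_v$. Put $\kappa_j=\lambda_u\sqrt{\#I_j}+\lambda_v\sqrt{\#J_j}$. Splitting the two $\ell_1$-norms along $I_j$ and $J_j$ gives, for all $j$, $\ba$ and $\bb$,
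\begin{equation}
\label{eq:event}
\ba^\top\bG\bb\le\kappa_j\|\ba\|_2\|\bb\|_2+\tfrac14\lambda_u|\ba|_{I_j^c}\|\bb\|_2+\lambda_v\|\ba\|_2|\bb|_{J_j^c}.
\end{equation}

Permuting the layers of $\widehat\bC$ or negating a pair $(\hu_j,\hv_j)$ changes neither $\widehat\bC$ nor the objective. By Lemma~\ref{lem:perturb}, we may thus assume that
\begin{equation}
\label{eq:match}
e_j=|\hd_j-d_j^*|+d_j^*\|\hu_j-\bu_j^*\|_2+d_j^*\|\hv_j-\bv_j^*\|_2
\quad\text{satisfies}\quad
\Bigl(\sum_je_j^2\Bigr)^{1/2}\le\frac{13}\tau\|\hD\|_\F .
\end{equation}
The truth is feasible by \eqref{eq:init}. Comparing the objective at $\widehat\bC$ and at $\bC^*$ gives the basic inequality
\begin{equation}
\label{eq:basic}
\frac1{2n}\|\bX\hD\|_\F^2\le\sum_{j=1}^r(Z_j+\Pi_j),
\end{equation}
where the noise term and the penalty difference of layer $j$ are
\begin{align*}
Z_j&=\hd_j\hu_j^\top\bG\hv_j-d_j^*\bu_j^{*\top}\bG\bv_j^*,\\
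\Pi_j&=\lambda_u\bigl(|d_j^*\bu_j^*|_{[r_u]^c}-|\hd_j\hu_j|_{[r_u]^c}\bigr)
+\lambda_v\bigl(|d_j^*\bv_j^*|_{[r_v]^c}-|\hd_j\hv_j|_{[r_v]^c}\bigr).
\end{align*}

Fix a layer, drop the index $j$, and write
\[
\xi_u=d^*|\bu^*|_{I^c},\qquad\hxi_u=\hd\,|\hu|_{I^c},\qquad
\xi_v=d^*|\bv^*|_{J^c},\qquad\hxi_v=\hd\,|\hv|_{J^c}.
\]
We first bound the penalty difference. Split $[r_u]^c$ into $I\setminus[r_u]$ and $I^c$, and split $[r_v]^c$ likewise. Both $\|\hd\hu-d^*\bu^*\|_2$ and $\|\hd\hv-d^*\bv^*\|_2$ are at most $e$, so
\begin{equation}
\label{eq:pen}
\Pi\le\kappa e+\lambda_u(\xi_u-\hxi_u)+\lambda_v(\xi_v-\hxi_v).
\end{equation}

For the noise term, let $m=\hd\wedge d^*$, $\ba=m\hu-d^*\bu^*$ and $\bb=\hd\hv-m\bv^*$. Then $Z=\hu^\top\bG\bb+\ba^\top\bG\bv^*$. Since $(d^*-m)+(\hd-m)=|\hd-d^*|$, the triangle inequality gives
\[
\|\ba\|_2+\|\bb\|_2\le e,\qquad\|\ba\|_2\le2d^*,\qquad\|\bb\|_2\le2\hd,\qquad
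|\ba|_{I^c}\le\hxi_u+\xi_u,\qquad|\bb|_{J^c}\le\hxi_v+\xi_v .
\]
Two applications of \eqref{eq:event} now yield
\begin{align*}
\hu^\top\bG\bb&\le\kappa\|\bb\|_2+\tfrac12\lambda_u\hxi_u+\lambda_v(\hxi_v+\xi_v),\\
\ba^\top\bG\bv^*&\le\kappa\|\ba\|_2+\tfrac14\lambda_u(\hxi_u+\xi_u)+2\lambda_v\xi_v .
\end{align*}
Add these two bounds to \eqref{eq:pen}. The terms in $\hxi_v$ cancel, and $\hxi_u$ is left with coefficient $-\lambda_u/4$. With $\lambda=\lambda_u\vee\lambda_v$, we conclude that
\[
Z+\Pi\le2\kappa e+4\lambda(\xi_u+\xi_v).
\]

It remains to sum over the layers. We have $\sum_j\kappa_j^2\le2\lambda^2K$, so \eqref{eq:match}, \eqref{eq:basic} and Cauchy--Schwarz give
\[
\frac1{2n}\|\bX\hD\|_\F^2\le\frac{37}\tau\lambda\sqrt K\,\|\hD\|_\F+4\lambda\xi .
\]
By \eqref{eq:init} and \eqref{eq:local}, $\|\hD\|_{1,2}\le3R_{1,n}$. Assumption~\ref{as:re}, applied to each column of $\hD$, then shows that
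\[
\frac{\rho_2}2\|\hD\|_\F^2\le\frac{37}\tau\lambda\sqrt K\,\|\hD\|_\F+4\lambda\xi+9\rho_1R_{1,n}^2\frac{\log p}n .
\]
Solving this quadratic inequality gives $\|\hD\|_\F\lesssim\lambda\sqrt K+\sqrt{\lambda\xi}+R_{1,n}\sqrt{(\log p)/n}$. Since $\lambda\lesssim\sqrt{\alpha_{\max}L/n}$, Lemma~\ref{lem:source} turns this into \eqref{eq:main}. Finally, \eqref{eq:original} follows from \eqref{eq:main} and the condition on $R_{1,n}$, because $\eta_r\ge1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use Fano's inequality in the following form \citep[Section~15.3]{wainwright}. If one of $Q$ distributions with pairwise Kullback--Leibler divergences at most $\beta$ is chosen uniformly, then any rule for identifying it from an observation errs with probability at least $1-(\beta+\log2)/\log Q$.

It suffices to obtain the terms involving $s_u^*$ and $t=t_u$, since the same argument applies to the right singular vectors. From $s_u^*\le rr_0$ we get $s_u^*\le3rt$, and \eqref{eq:sep} gives $\tau r\le\gamma^2$. Hence $s_u^*/\gamma^2\le3t/\tau$. As $\log(0.75r_0/t)\ge\log1.5$, we only need to show that the minimax risk is $\gtrsim(\sigma^2t/n)\log(0.75r_0/t)$.

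Put $k=t-r$, $N=r_0-r$ and $M=\lfloor N/k\rfloor$. The hypotheses give $k\ge t/2$, $N\ge0.75r_0$, $M\ge2$ and $2M\ge N/k$. Choose disjoint blocks $B_1,\dots,B_k\subseteq\{r+1,\dots,r_0\}$ of size $M$. Draw $\bz_1,\dots,\bz_k$ independently, with $\bz_b$ uniform on $\{\pm\bu_i^{(0)}:i\in B_b\}$. Take any admissible $\bD$, rescale it so that $d_r=\underline c$, and set
\[
\bC=\sum_{j<r}d_j\bu_j^{(0)}\bv_j^{(0)\top}
+\Bigl(\sqrt{\underline c^2-kh^2}\;\bu_r^{(0)}+h\sum_{b=1}^k\bz_b\Bigr)\bv_r^{(0)\top},
\qquad h^2=\frac{\underline c^2}k\wedge\frac{\sigma^2\log(2M)}{8\nu n}.
\]
This matrix has singular values $d_1,\dots,d_r$, with $|\bP_u|_0\le r+k\le s_u^*$ and $|\bP_v|_0=r\le s_v^*$. So it lies in $\mathcal C$.

Changing one $\bz_b$ moves $\bC$ by at most $2h$ in Frobenius norm. The corresponding laws of $\bY$ thus have divergence at most $2\nu nh^2/\sigma^2\le\frac14\log(2M)$. By Fano's inequality with $Q=2M\ge4$, applied conditionally on the other blocks, every rule misidentifies $\bz_b$ with probability at least $1/4$.

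Given any estimator $\widehat\bC$, project $\widehat\bC\bv_r^{(0)}$ onto the span of $\{\bu_i^{(0)}:i\in B_b\}$. The same projection of $\bC\bv_r^{(0)}$ equals $h\bz_b$, whose possible values are at least $\sqrt2h$ apart. The rule that picks the nearest value errs only if the squared error of the projection is at least $h^2/2$, so that squared error has mean at least $h^2/8$. The $k$ blocks span orthogonal subspaces. Summing over them and using \eqref{eq:n-lower}, we get
\[
\Ex\|\widehat\bC-\bC\|_\F^2\ge\frac{kh^2}8\ge\frac{(c\wedge1)\,\sigma^2}{64\nu n}\,k\log\frac Nk
\ge\frac{(c\wedge1)\,\sigma^2}{128\nu n}\,t\log\frac{0.75r_0}t .
\]
The maximal risk over $\mathcal C$ is at least this average risk. \qed

\end{document}
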